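# A Short Proof that Transformers Learn Multi-step Gradient Descent with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang and Lee proved that gradient flow on a Chain of Thought (CoT) objective teaches a one-layer linear transformer to run multi-step gradient descent for in-context linear regression. Their proof combines a combinatorial description of Wishart moments with separate analyses of three phases of training. We give a short, self-contained proof of this theorem. A weighted distance to the target parameters decreases from the start of training until it is polynomially small, and the inequality behind this follows by completing a square. The only external input is the standard bound on the singular values of a Gaussian matrix. The argument also lowers the guaranteed final loss and allows arbitrarily small initializations. One further lemma covers arbitrarily large ones.

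## 1 Introduction

A language model that uses Chain of Thought writes out intermediate steps before it answers [13]. Each generated token is fed back as input, so even a shallow network can carry out an iterative computation. Whether training finds such a computation is a question about a non-convex loss.

Huang, Wang and Lee [5] answered this question for **in-context weight prediction**. They train one layer of linear self-attention to predict successive iterates of gradient descent (GD) on a regression problem given in the prompt. Their main theorem (Theorem 4.1 of [5], stated formally as Theorem C.1) says that gradient flow reaches a polynomially small loss $\epsilon$ in time $O(\log d+\log\frac1\epsilon)$. The difficulty is that the value matrix can first move away from its target, and finite prompts couple all eigendirections. Their proof therefore follows the trajectory through two approach phases and a local phase.

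This paper proves the theorem without locating these phases. Its contributions are the following.

- **One Lyapunov function.** We weight the squared error of the key-query matrix by an explicit factor of order $\log d$. The resulting distance obeys a single differential inequality, which gives both the length of the initial plateau and the final linear rate.
- **No moment combinatorics.** Sign symmetry preserves the eigenvectors. We track only the worst eigendirection, so an operator-norm bound on the coupling is enough.
- **A stronger statement.** Theorem 3.1 contains the theorem of [5], with fewer hypotheses and a smaller final loss.

**Outline.** Section 2 fixes the model. Section 3 states the theorem and explains the argument. Appendix A compares it with the original, and Appendices B and C contain the complete proof.

### 1.1 Related works

**Training dynamics of transformers.** For in-context linear regression with one linear attention layer, Mahankali, Hashimoto and Ma [9] identified the optimal predictor as one GD step. Zhang, Frei and Bartlett [15] proved convergence of gradient flow. Gatmiry et al. [3] obtained multi-step GD by training a looped model.

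**Chain of Thought for weight prediction.** The closest work is [5], and we know of no earlier simplification of its proof. Later papers pursue different statements. Li et al. [6] study the propagation of inference errors and extend the eigenvalue analysis to quadratic regression. Zhang and Cao [14] treat logistic regression. Takanami and Pehlevan [11] freeze the value matrix, which makes training convex, and study a high-dimensional limit. Cai and Cao [1] obtain Heavy-Ball acceleration with $n=\Theta(d)$ examples and positional encodings. Their $d\times d$ blocks are multiples of the identity, and their teacher-forced stage uses a Polyak–Łojasiewicz inequality that holds after an initial phase.

**Origins of the techniques.** We take three ideas from [5]: parity keeps the unused blocks at zero (compare [15]), the dynamics should be compared with their infinite-prompt limit, and the comparison error shrinks near the target. We prove each in the form we need. Rotational invariance is a familiar tool in this area [9]. Lemma 3.2 is a weighted one-point convexity condition, in the spirit of [2, 7]. Liu and Yang [8] use an unweighted condition of this kind for a different CoT loss. Appendix B.4 uses the Gaussian integration by parts of Stein and Haff [4, 10]. What we add is the weight that makes one-point convexity hold along the whole trajectory, and its use in the worst eigendirection.

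## 2 Preliminaries

The setting is that of [5].

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random matrix $M$, let $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$. The symbol $O_{L^p}(\varepsilon)$ denotes a random matrix whose $L^p$ norm is $O(\varepsilon)$. Implied constants depend only on the constants $c,c_0$ of Theorem 3.1, and $d$ is always large in terms of them.

### 2.1 In-Context Weight Prediction

Draw $w^*,x_1,\dots,x_n$ independently from $\mathcal N(0,I_d)$, and put
$$X=[x_1,\dots,x_n],\qquad y=w^{*\top}X,\qquad S=\tfrac1nXX^\top .$$
The task is to recover $w^*$ from $(X,y)$. GD on the least-squares objective, with step size $\eta$ and $w_0=0$, is $w_{i+1}=w_i-\eta S(w_i-w^*)$. Hence
$$w_i=Q_iw^*,\qquad\text{where}\quad P_i=(I-\eta S)^i,\quad Q_i=I-P_i .$$

### 2.2 Linear Self-attention Layer

Tokens have four blocks, of sizes $d,1,d,1$. The parameters $V,W\in\mathbb R^{(2d+2)\times(2d+2)}$ are partitioned in the same way. On a sequence $Z$ with last column $Z_{[:,-1]}$, the layer predicts the token
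$$f(Z)=Z_{[:,-1]}+\tfrac1nVZZ^\top WZ_{[:,-1]} .$$

### 2.3 Chain-of-Thought Objective

For $0\le i\le k$ the model receives
$$Z_i=\begin{bmatrix}X&0&\cdots&0\\ y&0&\cdots&0\\ 0&w_0&\cdots&w_i\\ 0&1&\cdots&1\end{bmatrix}.$$
Its target is $w_i^+=w_{i+1}$ for $i<k$, and $w_k^+=w^*$. Training is gradient flow on
$$\mathcal L^{\mathrm{CoT}}(V,W)=\frac12\sum_{i=0}^k\mathbb E\,\big\|f(Z_i)-(0,0,w_i^+,1)\big\|^2 .$$
This loss is a nonnegative polynomial in the parameters, so the flow is unique and exists for all $t\ge0$.

## 3 Gradient Dynamics over Chain of Thought

### 3.1 Main Results

We use the initialization of [5, Assumption 4.1].

**Assumption 3.1 (Initialization).** At time zero, all blocks other than $V_{31}$, $W_{13}$ and $w_{24}$ vanish. The matrices $V_{31}(0)$ and $W_{13}(0)$ are symmetric and share an orthonormal eigenbasis. For some $\sigma>0$, their eigenvalues lie in $(-\infty,-\sigma]$ and $[\sigma,\frac12]$ respectively. The entry $w_{24}$ is held at $-1$, and all other entries are trained.

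**Theorem 3.1 (Global Convergence).** *For all $c,c_0>0$ there are $C,d_0$ with the following property. Let*
$$d\ge d_0,\qquad n\ge c_0\,d\log^5d,\qquad \eta\in(0.1,0.9),\qquad k=\lceil c\log d\rceil,$$
*and put $\nu=c\log\frac1{1-\eta}$. Suppose Assumption 3.1 holds. If $Cd^{1-2\nu}\log^6d\le\epsilon\le1$ and*
$$t\ge C\Big(\log d+\log\frac1\epsilon+\log\big(1+\|V_{31}(0)\|\big)\Big),\tag{1}$$
*then*
$$\mathcal L^{\mathrm{CoT}}(t)\le\epsilon\qquad\text{and}\qquad\|V_{31}(t)+\eta I\|^2+\|W_{13}(t)-I\|^2\le\epsilon/d .$$

At $V_{31}=-\eta I$ and $W_{13}=I$, each generated token is exactly one GD step.

Theorem C.1 of [5] additionally requires $\nu>2$, a lower bound on $\sigma$, and $\epsilon\ge\Theta(d^{2-\nu}\log d)$. Our range of $\epsilon$ is larger. The initial eigenvalues are taken to be of constant order in [5, Section 4.2]. In that case, and whenever $\|V_{31}(0)\|\le\operatorname{poly}(d)$, the time in (1) is their $O(\log d+\log\frac1\epsilon)$. For unrestricted $V_{31}(0)$, some dependence on its size is unavoidable (Remark B.4).

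### 3.2 Proof Ideas

Put
$$A=-V_{31},\qquad B=I-W_{13},\qquad U=A-\eta I .$$
The goal is to make $U$ and $B$ small. By symmetry, these matrices stay diagonal in a fixed basis, with entries $a_j$, $b_j$ and $u_j=a_j-\eta$.

Let $q=1-\eta$. If $S$ is replaced by $I$ and terms of order $q^k$ are dropped, each pair $(a_j,b_j)$ follows the gradient flow of
$$\ell(a,b)=\tfrac12\big(\alpha u^2+2\beta\,uab+\gamma\,a^2b^2\big),\qquad u=a-\eta,$$
where
$$\alpha=\sum_{i=0}^kq^{2i},\qquad\beta=\sum_{i=0}^kq^i(1-q^i),\qquad\gamma=\sum_{i=0}^k(1-q^i)^2 .$$
Set $\kappa=\beta/\alpha$ and $\lambda=\gamma/\alpha$. Since $1+\kappa=(1+q)/(1+q^{k+1})$ and $\alpha+2\beta+\gamma=k+1$, we have
$$1\le\alpha\le6,\qquad0\le\kappa\le0.9,\qquad\gamma,\lambda=\Theta(\log d).\tag{2}$$

**The weighted distance.** While $b$ is of order one, the large term $\gamma a^2b^2$ pushes $a$ towards zero, so $u^2+b^2$ can increase. In $u^2+\lambda b^2$, the progress of $b$ outweighs this. The following lemma is proved in Appendix B.3.1 by completing a square.

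**Lemma 3.2 (Weighted one-point convexity).** *Let $\mu=10^{-5}$. For all $a\in\mathbb R$ and $b^2\le1.1$,*
$$u\,\partial_a\ell+\lambda b\,\partial_b\ell\ \ge\ \mu N(a,b),\qquad\text{where}\quad N(a,b)=u^2+\min(1,\lambda b^2).$$

**The worst direction.** Our Lyapunov function is
$$\Phi=\max_j\Phi_j,\qquad\Phi_j=u_j^2+\lambda b_j^2 .$$
In a maximizing direction, the influence of all other directions is bounded by a small multiple of $\Phi_j$ itself. Lemma 3.2 then gives
$$\dot\Phi\le-\mu\min(1,\Phi)$$
until $\Phi$ is polynomially small. For an initialization of constant size, $\Phi(0)=O(\log d)$, and integrating gives the theorem.

## 4 Conclusion

Global convergence on the CoT objective follows from one weighted distance and an operator-norm perturbation bound. The plateau and the linear convergence are the two branches of $\min(1,\Phi)$. It would be interesting to find a similar function for initializations whose blocks do not commute, or for training on finitely many prompts.

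## A Discussion and limitation

### A.1 Discussion on Huang, Wang and Lee

No result of [5] is used below. The table shows what takes the place of each part of their proof.

| Step | In [5] | Here |
|---|---|---|
| Unused blocks stay zero | Parity (Lemmas C.1–C.3) | The same idea (Lemma B.1) |
| Eigenvectors are preserved | Isserlis' theorem and cycle counting (D.7, D.8) | Sign symmetry (Lemma B.1) |
| Gradient estimate | Expansions with explicit trace terms (C.4–C.6, C.14–C.17, D.1–D.4) | Hölder's inequality (Lemmas B.2, C.1) |
| Convergence | Three phases (C.7–C.12) | One inequality (Lemma 3.2) |

Appendix B.4 has no counterpart in [5]. It is needed only for initializations larger than those analysed there.

### A.2 Limitation

Like the original, our theorem concerns the population loss, a structured initialization and sufficiently large $d$. We have not optimized the constants. We do not revisit the separate results of [5] on expressiveness, out-of-distribution prompts or looped transformers.

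## B Proof of Theorem 3.1

Lemma C.1 provides $\delta=\Theta(\log^{-5/2}d)$ with $\|S-I\|_{L^d}\le\delta$. Put $\tau=q^{2k}/\delta^2$. By (2) and $q^k\le d^{-\nu}$,
$$\lambda^2\delta=o(1),\qquad\tau=O(d^{-2\nu}\log^5d)=o(1).\tag{3}$$

### B.1 Reduction of the full model

**Lemma B.1.** *Under Assumption 3.1, the blocks that start at zero remain zero. The pair $(A,B)$ follows the gradient flow of*
$$L(A,B)=\frac12\sum_{i=0}^k\mathbb E\|R_i\|_F^2,\qquad R_i=USP_i+ASBQ_i-\mathbb 1\{i=k\}P_{k+1},\tag{4}$$
*and $L=\mathcal L^{\mathrm{CoT}}$ along the flow. Moreover, $A$ and $B$ stay diagonal in their initial common eigenbasis.*

*Proof.* Consider parameters with the block pattern of Assumption 3.1. Fix $i$, and write $M=Z_iZ_i^\top/n$ and $\zeta=(0,0,w_i,1)$. Then
$$W\zeta=(W_{13}w_i,-1,0,0),\qquad M(v,s,0,0)=(p,\,w^{*\top}p,\,0,0)\quad\text{with }p=S(v+sw^*).$$
The predicted weight is therefore
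$$w_i+V_{31}S(W_{13}w_i-w^*)=w_i+AS(P_i+BQ_i)w^* .$$
The target is $w_i+(\eta SP_i+\mathbb 1\{i=k\}P_{k+1})w^*$. So the residual is $\rho=(0,0,R_iw^*,0)$, and averaging over $w^*$ gives (4).

The gradients of the $i$-th loss term in $V$ and $W$ are $\mathbb E[\rho\,(MW\zeta)^\top]$ and $\mathbb E[(MV^\top\rho)\,\zeta^\top]$. As functions of $w^*$, the blocks of these vectors have the parities
$$\rho:(0,0,\text{odd},0),\qquad\zeta:(0,0,\text{odd},\text{even}),\qquad MW\zeta,\ MV^\top\rho:(\text{odd},\text{even},0,0).$$
Odd functions have mean zero, so only $V_{31}$, $W_{13}$ and the frozen $w_{24}$ can have a nonzero gradient. The flow thus preserves the block pattern. The map $(V_{31},W_{13})\mapsto(A,B)$ is an isometry, so $(A,B)$ follows the gradient flow of $L$.

For orthogonal $T$, the matrix $TST^\top$ has the law of $S$. Hence $L(TAT^\top,TBT^\top)=L(A,B)$, and the flow commutes with conjugation by $T$. We may therefore assume that $A(0)$ and $B(0)$ are diagonal. They are then fixed under conjugation by every $T=\operatorname{diag}(\pm1,\dots,\pm1)$. By uniqueness the same holds for $A(t)$ and $B(t)$, so these are diagonal too. ∎

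From now on $A$ and $B$ are diagonal. Of the initial eigenvalues we use only that $a_j(0)>0$ and $|b_j(0)|\le1$.

### B.2 Gradient characterization

**Lemma B.2.** *Let $A,B$ be diagonal with $\|B\|\le2$, and let $r\ge\max(\|U\|,\|B\|,\sqrt\tau)$. Then $\|A\|\|B\|\le3r$ and $L=O(dkr^2)$. For every $j$,*
$$\partial_{a_j}L=\partial_a\ell(a_j,b_j)+O(\delta r),\qquad\partial_{b_j}L=\partial_b\ell(a_j,b_j)+O(\delta r\|A\|).$$

*Proof.* We have $\|A\|\|B\|\le(\|U\|+1)\|B\|\le3r$ and $q^k\le\delta r$. Lemma C.1 and Hölder's inequality give $R_i=O_{L^2}(r)$. Since $\|R_i\|_F^2\le d\|R_i\|^2$, the bound on $L$ follows.

Differentiating (4) gives
$$\nabla_AL=\mathbb E[(G+HB)S],\qquad\nabla_BL=\mathbb E[SAH],\tag{5}$$
where $G=\sum_iR_iP_i$ and $H=\sum_iR_iQ_i$. Put $\hat\alpha=\sum_iP_i^2$, $\hat\beta=\sum_iP_iQ_i$ and $\hat\gamma=\sum_iQ_i^2$, with all sums over $0\le i\le k$. Then
$$G=US\hat\alpha+ASB\hat\beta-P_{2k+1},\qquad H=US\hat\beta+ASB\hat\gamma-P_{k+1}+P_{2k+1}.\tag{6}$$
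By Lemma C.1, the matrices $S,\hat\alpha,\hat\beta,\hat\gamma$ differ from $I,\alpha I,\beta I,\gamma I$ by $O_{L^4}(\delta)$. Also $P_{k+1}$ and $P_{2k+1}$ are $O_{L^4}(\delta r)$. As $\alpha,\beta=O(1)$, we obtain
$$G=\alpha U+\beta AB+O_{L^2}(\delta r),\qquad H=\beta U+\gamma ASB+O_{L^2}(\delta r).$$
Substituting in (5) and using $\mathbb ES=I$ gives, in operator norm,
$$\begin{aligned}\nabla_AL&=\alpha U+\beta AB+\beta UB+\gamma A\,\mathbb E[SB^2S]+O(\delta r),\\ \nabla_BL&=\beta AU+\gamma\,\mathbb E[SA^2S]\,B+O(\delta r\|A\|).\end{aligned}$$
For any fixed matrix $D$,
$$\mathbb E[SDS]=D+\mathbb E[(S-I)D(S-I)]=D+O(\delta^2\|D\|).$$
Since $\gamma\delta\le1$, we may replace the two remaining expectations by $B^2$ and $A^2$ within the stated errors. The diagonal entries of the main terms are then $\partial_a\ell(a_j,b_j)$ and $\partial_b\ell(a_j,b_j)$. ∎

### B.3 Proof of the main theorem

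**The differential inequality.** Consider a time at which $\|B\|^2\le1.1$ and $\Phi\ge\tau$. Let $j$ be any index with $\Phi_j=\Phi$, and write $N_j=N(a_j,b_j)$. By the definition of $N$,
$$\min(1,\Phi)\le N_j\qquad\text{and}\qquad\Phi\le2\lambda N_j .$$
Apply Lemma B.2 with $r=\sqrt\Phi$, and then Lemma 3.2:
$$\begin{aligned}-\tfrac12\dot\Phi_j&=u_j\,\partial_{a_j}L+\lambda b_j\,\partial_{b_j}L\\ &\ge\mu N_j-O\big(\delta r\,(\|U\|+\lambda\|A\|\|B\|)\big)\\ &\ge\mu N_j-O(\lambda\delta\,\Phi)\ \ge\ \big(\mu-O(\lambda^2\delta)\big)N_j .\end{aligned}$$
By (3), it follows that
$$\dot\Phi_j\le-\mu N_j\le-\mu\min(1,\Phi).\tag{7}$$
The function $\Phi$ is a maximum of finitely many smooth functions. Its right derivative, denoted $\dot\Phi$, is the largest $\dot\Phi_j$ over maximizing indices. Thus $\dot\Phi\le-\mu\min(1,\Phi)$ at every such time.

**Integration.** Suppose that $\|A(0)\|\le\log^{1/4}d$. This includes initializations of constant size, and Appendix B.4 treats all others. Then
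$$\Phi(0)\le(1+\log^{1/4}d)^2+\lambda\le1.1\lambda .$$
The bound $\Phi\le1.1\lambda$ implies $\|B\|^2\le1.1$. So by (7), $\Phi$ cannot cross any level in $[\tau,1.1\lambda]$ upwards. In particular, $\|B\|^2\le1.1$ for all time.

While $\Phi\ge\tau$, the inequality $\min(1,\Phi)\ge1-e^{-\Phi}$ gives
$$\frac{d}{dt}\big(e^\Phi-1\big)\le-\mu\big(e^\Phi-1\big).$$
Since $\Phi\le e^\Phi-1$, we conclude that
$$\Phi(t)\le\max\big(\tau,\ e^{\Phi(0)-\mu t}\big)\qquad\text{for all }t\ge0.\tag{8}$$

**The loss.** Let $r^2$ be the right side of (8). Then $\|U\|^2+\|B\|^2\le2r^2$, and Lemma B.2 gives
$$L+d\big(\|U\|^2+\|B\|^2\big)=O(dkr^2)\le O\big(d^{1-2\nu}\log^6d\big)+d^{O(1)}e^{-\mu t}.$$
Here we used (3) and $\Phi(0)=O(\log d)$. If the constant $C$ in Theorem 3.1 is large enough, each term on the right is at most $\epsilon/2$. ∎

#### B.3.1 Proof of Lemma 3.2

Put $z=\lambda ab$. Then
$$\partial_a\ell=\alpha\Big(u+\frac{\kappa z}\lambda\Big)+\alpha b\,(z+\kappa u),\qquad\lambda b\,\partial_b\ell=\alpha z\,(z+\kappa u).$$
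Complete the square with $v=z+\frac{b+\kappa}2u$:
$$\begin{aligned}\frac{u\,\partial_a\ell+\lambda b\,\partial_b\ell}\alpha&=u^2+(z+bu)(z+\kappa u)+\frac{\kappa uz}\lambda\\ &=\Big(1-\frac{(b-\kappa)^2}4\Big)u^2+v^2+\frac{\kappa uz}\lambda .\end{aligned}$$
By (2), $|b\pm\kappa|\le1.95$. Hence the coefficient of $u^2$ is at least $0.049$, and $u^2+z^2\le3u^2+2v^2$. The first two terms therefore sum to at least $0.016(u^2+z^2)$. The last term has absolute value at most $(u^2+z^2)/(2\lambda)$. Since $\lambda$ is large and $\alpha\ge1$,
$$u\,\partial_a\ell+\lambda b\,\partial_b\ell\ge(u^2+z^2)/100 .$$
Finally, $a-u=\eta>0.1$, so $|u|\ge\frac1{20}$ or $a\ge\frac1{20}$. In the first case $1\le400u^2$. In the second, $\lambda b^2\le400z^2$. Either way $N(a,b)\le401(u^2+z^2)$, which proves the lemma. ∎

### B.4 Initializations of arbitrary size

For very large $A(0)$, the value $\Phi(0)$ no longer gives the bound on $B$ that (7) requires. We recover that bound by ignoring the positive part of each $u_j$.

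**Lemma B.3.** *Under Assumption 3.1, for all $t\ge0$ and all $j$,*
$$a_j>0\qquad\text{and}\qquad\Psi_j:=\min(u_j,0)^2+\lambda b_j^2<1.1\lambda .$$

*Proof.* These inequalities hold at $t=0$. Suppose one fails, and consider the first time this happens. At that time all of them hold weakly, and for some $j$ either $a_j=0$ and $\dot a_j\le0$, or $\Psi_j=1.1\lambda$ and $\dot\Psi_j\ge0$.

By (6), row $l$ of $G$ and of $H$ depends on $A$ only through $a_l$. Compare (5) at $(A,B)$ and at $(a_je_je_j^\top,B)$, and apply Lemma B.2 at the second point with $r=2+a_j$. This gives
$$\begin{aligned}\partial_{a_j}L&=\partial_a\ell(a_j,b_j)+O\big(\delta(1+a_j)\big),\\ \partial_{b_j}L&=\partial_b\ell(a_j,b_j)+O\big(\delta(1+a_j)^2\big)+\sum_{l\ne j}a_l\,\mathbb E[S_{jl}H_{lj}].\end{aligned}\tag{9}$$
If $a_j=0$, then $\dot a_j=\eta\alpha(1+\kappa b_j)+O(\delta)\ge0.005-O(\delta)>0$, a contradiction.

Suppose instead that $\Psi_j=1.1\lambda$. Since $u_j\ge-1$, we have $b_j^2\ge1$. We first bound the sum in (9). For $l\ne j$, write $H_{lj}=\gamma a_lb_jS_{lj}+F(S)$, where
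$$F(S)=\big[u_lS\hat\beta+a_lSB(\hat\gamma-\gamma I)-P_{k+1}+P_{2k+1}\big]_{lj}.$$
Gaussian integration by parts in the entries $X_{js}$ gives
$$\mathbb E[S_{jl}F]=\frac1n\sum_{s=1}^n\mathbb E\Big[X_{ls}\frac{\partial F}{\partial X_{js}}\Big]=\frac1n\,\mathbb E[\partial_KF].$$
Here $\partial_K$ is the derivative with respect to $S$ in the direction $K=e_je_l^\top S+Se_le_j^\top$.

The product rule gives $\|\partial_KP_i\|\le2i\|P_{i-1}\|\|S\|$. By Lemma C.1, its $L^4$ norm is $O(iq^{i-1})$, which is summable in $i$. Thus $S$, $\hat\beta$, $\hat\gamma-\gamma I$, $P_{k+1}$, $P_{2k+1}$ and their derivatives along $K$ are all $O_{L^4}(1)$. Consequently $\mathbb E|\partial_KF|\le C_1(1+a_l)$ for a constant $C_1$. Using $\mathbb ES_{jl}^2=1/n$, $b_j^2\ge1$ and $\gamma\ge2C_1$, we get
$$b_ja_l\,\mathbb E[S_{jl}H_{lj}]\ge\frac{\gamma a_l^2-C_1a_l(1+a_l)}n\ge-\frac{C_1}n .$$
Both $\lambda\delta$ and $\lambda d/n$ are $o(1)$, so (9) yields
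$$-\tfrac12\dot\Psi_j\ge\big[\min(u_j,0)\,\partial_a\ell+\lambda b_j\,\partial_b\ell\big]-o(1)(1+a_j)^2 .$$
If $u_j\le0$, then $a_j<1$, and Lemma 3.2 shows that the bracket is at least $\mu\ge\mu(1+a_j)^2/4$. If $u_j>0$, then $a_j>0.1$, and the bracket equals
$$\lambda a_jb_j(\beta u_j+\gamma a_jb_j)\ge\lambda(\gamma-2\beta)a_j^2\ge(1+a_j)^2 .$$
In both cases $\dot\Psi_j<0$, a contradiction. ∎

*Proof of Theorem 3.1 for arbitrary $A(0)$.* By Lemma B.3, $\|B\|^2\le1.1$ for all time, so (7) holds whenever $\Phi\ge\tau$. While $\Phi\ge3\lambda$, every maximizing index has $N_j\ge u_j^2\ge\Phi/2$, and hence $\dot\Phi\le-\mu\Phi/2$. Since $\Phi(0)\le3\lambda(1+\|A(0)\|)^2$, we have $\Phi(t_0)\le3\lambda$ at some time
$$t_0\le\frac4\mu\log\big(1+\|A(0)\|\big).$$
Restart the clock at $t_0$. Then (8) and the bound on the loss follow as in Appendix B.3. ∎

**Remark B.4.** The convergence time cannot be bounded independently of $\|A(0)\|$. Indeed, (9) holds for all time and gives $\dot a_j\ge-O(k)(1+a_j)$. The term $i=0$ of (4) and Jensen's inequality give $L\ge\frac12\|U\|_F^2$. For fixed $d$, the time needed to reach $L\le1$ therefore tends to infinity with $\|A(0)\|$.

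## C Supplementary Lemma

We use the following standard fact [12, Corollary 5.35]. Let $X$ be a $d\times n$ matrix of independent standard Gaussians, with $n\ge d$. For each $s\ge0$, with probability at least $1-2e^{-s^2/2}$, all $d$ singular values of $X$ lie within $\sqrt d+s$ of $\sqrt n$.

**Lemma C.1 (Concentration).** *Let $d,n,k,\eta$ be as in Theorem 3.1. There is a constant $C_0$ such that, with $\delta=C_0\log^{-5/2}d$ and for $0\le i\le2k+1$,*
$$\|S-I\|_{L^d}\le\delta,\qquad\|P_i\|_{L^8}\le2q^i,\qquad\|P_i-q^iI\|_{L^4}\le2iq^{i-1}\delta .$$
*Moreover, $\hat\alpha-\alpha I$, $\hat\beta-\beta I$ and $\hat\gamma-\gamma I$ are $O_{L^4}(\delta)$.*

*Proof.* Let $\xi$ be the largest distance from $1$ of a singular value of $X/\sqrt n$. Integrating the tail bound gives $\|\xi\|_{L^p}=O\big((\sqrt d+\sqrt p)/\sqrt n\big)$. Take $p=2d$ and use $\|S-I\|\le2\xi+\xi^2$. Then $\|S-I\|_{L^d}=O(\sqrt{d/n})$, which is the first bound.

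It follows that $\|I-\eta S\|_{L^d}\le q+\delta$. Since $8i\le d$ and $k\delta=o(1)$,
$$\|P_i\|_{L^8}\le(q+\delta)^i\le q^ie^{10i\delta}\le2q^i .$$
The third bound follows from Hölder's inequality and the identity
$$P_i-q^iI=-\eta(S-I)\sum_{m=0}^{i-1}q^{i-1-m}P_m .$$
Finally, $P_i^2=P_{2i}$, $P_iQ_i=P_i-P_{2i}$ and $Q_i^2=I-2P_i+P_{2i}$. Summing the third bound and using $\sum_{i\ge1}iq^{i-1}\le100$ proves the last claim. ∎
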